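# POINTWISE AND UNIFORM BAHADUR-KIEFER LAWS FOR SPATIAL QUANTILES IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bahadur-Kiefer remainder, taken on the probability scale, of the spatial quantiles of an i.i.d. sample in the plane. The underlying law is not carried by a line, and near the quantiles considered it has a density which is continuous at these quantiles. Over an Ahlfors regular compact set of levels of dimension $d>0$, the supremum of the remainder, multiplied by $n/\log n$, behaves like $(3\pi d/8)^{1/2}$ times a weighted supremum of the quantile process. This gives its limit distribution and its almost sure cluster set. On a set of levels with interior points, where the density is positive, we find the Hausdorff dimensions of the sets of levels at which the remainder is exceptionally large. At a single level, we extend the theorem of Arcones (1998) on the spatial median, and replace its second order differentiability hypothesis by a condition which is necessary and sufficient for the limit law.

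*Key words and phrases:* Bahadur-Kiefer representations, spatial quantiles, logarithmically correlated fields, Hausdorff dimension.

## 1. The Bahadur-Kiefer representation of planar spatial quantiles

Our subject is the exact size of the error made when the spatial quantiles of a planar sample are replaced by their linear approximations. Let $X,X_1,X_2,\dots$ be i.i.d.r.v.'s in $\mathbb R^2$ whose law is not carried by a line. Put $h(x)=x/|x|$, $h(0)=0$, and
$$F(\theta)=E[h(\theta-X)],\qquad F_n(\theta)=n^{-1}\sum_{j=1}^n h(\theta-X_j).$$
For a level $u$ with $|u|<1$, the spatial quantile $Q(u)$ is the unique minimizer of $E[|\theta-X|-|X|]-\langle u,\theta\rangle$. It depends continuously on $u$ (see Chaudhuri (1996) and Koltchinskii (1997)). The sample quantile $Q_n(u)$ minimizes $n^{-1}\sum_{j\le n}|\theta-X_j|-\langle u,\theta\rangle$. The level $u=0$ gives the spatial median.

With $A(\theta)=F'(\theta)$, the remainder has two natural forms:
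$$R_n(u)=A(Q(u))(Q_n(u)-Q(u))+F_n(Q(u))-u,\tag{1.1}$$
$$R_n^*(u)=F(Q_n(u))+F_n(Q(u))-2u.\tag{1.2}$$
We call the second one the remainder on the probability scale.

On the real line the theory has two parts. Following Bahadur (1966), Kiefer (1967) found the limit distribution and the law of the iterated logarithm of the remainder at a fixed level. Kiefer (1970) then showed that its supremum over the levels is asymptotic in probability to $n^{-3/4}(\log n)^{1/2}$ times the square root of the supremum of the empirical process. The almost sure version was completed by Deheuvels and Mason (1990). Recently, Ahidar-Coutrix (2026) obtained exact uniform laws for quantiles of projections. These have Kiefer's rate and a constant depending on the dimension of the set of directions.

Spatial quantiles have smaller remainders. Bounds for them are due to Niemiro (1992), Koltchinskii (1994) and Chaudhuri (1996), and the special role of dimension two is already visible in these works. The result closest to ours is Theorem 1.1 of Arcones (1998). It gives the limit distribution and the almost sure cluster set of the normalized $R_n(0)$ in the plane, assuming that $X$ has a density continuous at the median and that $F$ has a second order expansion there. It is thus the planar counterpart of Kiefer's first theorem. To our knowledge, no planar counterpart of his second theorem, with its constant and limit law, has been found. We prove one here, and we also determine which smoothness the fixed level theorem needs.

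Let $K$ be a nonempty compact subset of the open unit disc. Our basic hypothesis is:

**(H)** *$X$ has a density $f$ in a neighborhood of $S=Q(K)$, and $f$ is continuous at each point of $S$.*

Under (H), $A$ exists and is positive definite on $S$ (see Section 2). Let $G$ be the centered Gaussian process with the covariance of $\{h(\theta-X):\theta\in\mathbb R^2\}$, and put
$$T_n(u)=n^{1/2}(Q_n(u)-Q(u)),\qquad T(u)=-A(Q(u))^{-1}G(Q(u)),\qquad \kappa(u)=\big(\pi f(Q(u))/8\big)^{1/2}.$$
Let $\Sigma(u)$ be the covariance matrix of $T(u)$ and let $\sigma^2(u)$ be its largest eigenvalue. We write $\|\cdot\|_K$ for the supremum norm on $K$. We identify $\mathbb R^2$ with $\mathbb C$, and a dot denotes complex multiplication. Finally, let
$$J(x)=3^{1/2}x_1+ix_2,\qquad \beta_l(\theta,r)=E\big[h(\theta-X)^l\,|\theta-X|^{-2}I_{|\theta-X|>r}\big],\quad l=1,3.$$

We begin with a single level.

**THEOREM 1.1.** *Suppose that (H) holds for $K=\{u\}$. Put $\theta=Q(u)$, and omit $u$ from $\kappa,\Sigma,\sigma,T$.*

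(a) *With probability one, $\{n(\log n)^{-1/2}(2\log\log n)^{-1}R_n^*(u)\}$ is relatively compact, with limit set*
$$\{\kappa\,J(x)\cdot\Sigma^{1/2}y:\ x,y\in\mathbb R^2,\ |x|^2+|y|^2\le1\}.$$
*In particular, the limit superior of its modulus is $3^{1/2}\kappa\sigma/2$.*

(b) *$n(\log n)^{-1/2}R_n^*(u)$ converges in distribution to $\kappa J(g)\cdot T$, where $g$ is standard normal in $\mathbb R^2$ and independent of $T$.*

(c) *Assertion (b) holds with $R_n$ in place of $R_n^*$ if and only if*
$$|\beta_1(\theta,r)|+|\beta_3(\theta,r)|=o\big((\log(1/r))^{1/2}\big),\qquad r\to0.\tag{1.3}$$
*In that case (a) also holds for $R_n$.*

A second order expansion of $F$ at $\theta$ forces $\beta_1$ and $\beta_3$ to be bounded, by (2.4) below. Hence Theorem 1.1 contains the theorem of Arcones, whose remainder is $-R_n(0)$. One correction is needed in the comparison. The factor $(2\log n)^{-1/2}$ printed there should be $(\log n)^{-1/2}$, because Lemma 2.4 of that paper is normalized by $2\log\lambda$ and is applied with $2\log\lambda\sim\log n$.

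To illustrate (1.3), take a density which is invariant under rotation by $2\pi/3$ and equals $c+(\log(1/|x|))^{-\alpha}\cos(3\arg x)$ near the origin, where $c>0$ and $0<\alpha<1$. The median is $0$, $\beta_1=0$, and $|\beta_3|$ has order $(\log(1/r))^{1-\alpha}$. So $F$ never has a second order expansion at $0$, while (1.3) holds exactly when $\alpha>1/2$.

We call $K$ *$d$-regular* if it carries a finite measure giving mass between $c\rho^d$ and $C\rho^d$ to every disc with center in $K$ and radius $\rho\le1$, where $0<c\le C<\infty$. Closed discs and squares are 2-regular. Circles, which index the quantile contours, are 1-regular. The principal result of the paper is the next theorem.

**THEOREM 1.2.** *Suppose that $K$ is $d$-regular, $0<d\le2$, and that (H) holds. Put $m_n=1+\|T_n\|_K$.*

(a) *With probability one, the Hausdorff distance between the sets*
$$\Big\{\Big(u,\frac{nR_n^*(u)}{m_n\log n}\Big):u\in K\Big\}\quad\text{and}\quad\Big\{\Big(u,\frac{d^{1/2}\kappa(u)J(x)\cdot T_n(u)}{m_n}\Big):u\in K,\ |x|\le1\Big\}$$
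*tends to zero. In particular,*
$$\frac{n}{\log n}\|R_n^*\|_K=\Big(\frac{3\pi d}{8}\Big)^{1/2}\big\|(f\circ Q)^{1/2}\,T_n\big\|_K+o(m_n)\quad a.s.\tag{1.4}$$

(b) *$n(\log n)^{-1}\|R_n^*\|_K$ converges in distribution to $(3d)^{1/2}\|\kappa T\|_K$. With probability one, the sequence $\{n(\log n)^{-1}(2\log\log n)^{-1/2}\|R_n^*\|_K\}$ is bounded and its limit set is the interval $[0,(3d)^{1/2}\|\kappa\sigma\|_K]$.*

(c) *The convergence in distribution in (b) also holds for $R_n$. All of (a) and (b) hold for $R_n$ if*
$$\omega(\rho):=\sup\{|f(x)-f(\theta)|:\theta\in S,\ |x-\theta|\le\rho\}=o\big((\log\log(1/\rho))^{-1/2}\big),\qquad\rho\to0.\tag{1.5}$$

Thus, near every level, the normalized remainders asymptotically fill an ellipse whose major axis points along the error of estimation. In contrast with the real line, the supremum of the first order process enters (1.4) to the first power.

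The almost sure rate in Theorem 1.2 exceeds the one in Theorem 1.1. Our last result shows that the larger rate is attained at individual random levels, and measures how many there are.

**THEOREM 1.3.** *Suppose that $K$ has nonempty interior, that (H) holds and that $f>0$ on $S$. Let*
$$\Theta(u)=\limsup_{n\to\infty}\frac{n|R_n^*(u)|}{3^{1/2}\kappa(u)\sigma(u)(\log n)(2\log\log n)^{1/2}}.\tag{1.6}$$
*With probability one, $\Theta\le2^{1/2}$ on $K$, equality holds on a residual subset of the interior of $K$, and*
$$\dim_H\{u\in K:\Theta(u)\ge\lambda\}=2-\lambda^2\qquad\text{for all }0\le\lambda\le2^{1/2}.$$
*Under (1.5), the same is true for $R_n$.*

The proofs reduce the remainder to a bilinear function of $T_n$ and a logarithmically correlated field. At a fixed level we take the joint limit of the two factors, in the spirit of Arcones and Mason (1997) and Arcones (1998). For the uniform lower bound we adapt the multiscale second moment method for such fields (Bolthausen et al. (2001), Kistler (2015); see Arguin (2016) for a survey). Theorem 1.3 is an analogue of the results on fast points of Orey and Taylor (1974) and on thick points of Hu et al. (2010). Its lower bound uses the category and percolation arguments of Khoshnevisan et al. (2000).

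## 2. Proof of Theorem 1.1

The lemmas of this section hold for any $K$ satisfying (H). The letters $c,C$ denote positive constants which may change from line to line, and all estimates are uniform over $S$. We use three known results.

The first is the inequality of Bennett (1962), in its maximal form. If $\xi_1,\dots,\xi_M$ are i.i.d. and centered, $|\xi_1|\le b$ and $ME[\xi_1^2]\le v$, then for $x>0$,
$$\Pr\Big\{\max_{n\le M}\sum_{j\le n}\xi_j\ge x\Big\}\le\min\Big\{\exp\Big(-\frac{x^2}{2v+bx}\Big),\ \Big(\frac{ev}{bx}\Big)^{x/b}\Big\}.\tag{B}$$

The second is a case of the Gärtner-Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6). Suppose that $s_n\to\infty$, that $\Gamma$ is nonnegative definite, and that random vectors $\zeta_n$ satisfy $s_n^{-1}\log E[\exp(s_n\langle w,\zeta_n\rangle)]\to\langle w,\Gamma w\rangle/2$ for every $w$. Then, for every $y$ and $\epsilon>0$,
$$\liminf_{n\to\infty} s_n^{-1}\log\Pr\{|\zeta_n-\Gamma^{1/2}y|<\epsilon\}\ge-|y|^2/2.\tag{GE}$$

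The third concerns $G_n=n^{1/2}(F_n-F)$. The coordinates of the functions $h(\theta-\cdot)$ are bounded and jointly Borel. They form a VC subgraph class, since their subgraphs are semialgebraic of bounded complexity. Therefore $G_n$ converges weakly to $G$ in $l_\infty(\mathbb R^2)$. Moreover, almost surely, $\{(2\log\log n)^{-1/2}G_n\}$ is relatively compact there, with limit set
$$\{\theta\mapsto E[h(\theta-X)\xi]:\ E[\xi]=0,\ E[\xi^2]\le1\},\tag{LIL}$$
the unit ball of the reproducing kernel Hilbert space of $G$ (Dudley and Philipp (1983), Dudley (1999)).

We next record some consequences of (H). By compactness, $\omega(\rho)\to0$, and $f$ is bounded near $S$. So $Y=\theta-X$, $\theta\in S$, satisfies $\Pr\{|Y|\le\rho\}\le C\rho^2$ for all $\rho>0$. For $r\le1/2$ and $p=3,4$, it follows that
$$E[|Y|^{-1}I_{|Y|\le r}]\le Cr,\qquad E[|Y|^{-2}I_{|Y|>r}]\le C\log(1/r),\qquad E[|Y|^{-p}I_{|Y|>r}]\le Cr^{2-p}.\tag{2.1}$$

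For $x\ne0$, $z\in\mathbb R^3$ and $t\in\mathbb C$, define
$$k(x)=|x|^{-1}\big(1,\ 2^{1/2}\operatorname{Re}h(x)^2,\ 2^{1/2}\operatorname{Im}h(x)^2\big)',\qquad L(z)t=8^{-1/2}\big(2^{1/2}z_1t-(z_2+iz_3)\bar t\big),$$
$$q(x)[t]=(8|x|^2)^{-1}\big(3h(x)^3\bar t^{\,2}-2h(x)|t|^2-\overline{h(x)}\,t^2\big).$$
If $t\ne0$ and $z^*=(z_2+iz_3)\bar t/t$, then
$$L(z)t=8^{-1/2}J(x)\cdot t,\qquad\text{where } x_1=3^{-1/2}(2^{1/2}z_1-\operatorname{Re}z^*),\quad x_2=-\operatorname{Im}z^*.\tag{2.2}$$
Here $x_1,x_2$ are two coordinates of $z$ in an orthonormal basis depending on $t$. In particular, $\max_{|z|=1}|L(z)t|=(3/8)^{1/2}|t|$. Let $k_r$ and $q_r$ be equal to $k$ and $q$ for $|x|>r$ and to zero otherwise. Let $\psi_r(x)=\min(1,r^3|x|^{-3})$.

**LEMMA 2.1.** *For all $x$ and all $|t|\le r/2$,*
$$|h(x+t)-h(x)-L(k_r(x))t-q_r(x)[t]|\le C\psi_r(x).\tag{2.3}$$

PROOF. If $|x|\le r$, the left side is at most 2. Let $|x|>r$. Differentiating $h=x^{1/2}\bar x^{-1/2}$ with respect to $x$ and $\bar x$ shows that $L(k(x))t$ and $q(x)[t]$ are the Taylor terms of orders one and two. On the segment from $x$ to $x+t$, the third derivatives of $h$ are bounded by $C|x|^{-3}$. □

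Taking expectations and using (2.1), we get, for $\theta\in S$ and $|t|\le r/2$,
$$F(\theta+t)-F(\theta)=A(\theta)t+B_r(\theta)[t]+O(r^2),\qquad B_r(\theta)[t]=\tfrac18\big(3\beta_3\bar t^{\,2}-2\beta_1|t|^2-\bar\beta_1t^2\big),\tag{2.4}$$
where $A(\theta)=E[L(k(Y))]$. The functions $\bar t^{\,2},|t|^2,t^2$ are linearly independent, so $\|B_r\|=\max_{|t|=1}|B_r[t]|$ is comparable to $|\beta_1|+|\beta_3|$. Since $h$ and $h^3$ integrate to zero on circles around the origin, for a small fixed $\epsilon_0$,
$$\|B_r(\theta)\|\le C+C\int_r^{\epsilon_0}\omega(\rho)\rho^{-1}d\rho=o(\log(1/r)).\tag{2.5}$$

The choice $r=2|t|$ now shows that $F$ is differentiable at the points of $S$, uniformly, with derivative $A$. The first bound in (2.1) shows that $A$ is continuous on $S$. For a unit vector $w$,
$$\langle w,A(\theta)w\rangle=E[|Y|^{-3}(|Y|^2-\langle w,Y\rangle^2)]>0,$$
because $X$ is not carried by a line. Hence the eigenvalues of $A$ on $S$ are at least some $\lambda_0>0$. As $X$ has no atom in $S$, we have $F(Q(u))=u$ on $K$. These facts and compactness imply that $Q:K\to S$ is bi-Lipschitz.

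From now on, $N$ is the power of two with $N/2<n\le N$, and
$$r=r_N=25\lambda_0^{-1}(N^{-1}\log\log N)^{1/2}.$$
Let $S_N$ be a maximal subset of $S$ whose points are at mutual distances at least $r/4$. Then $\#S_N\le Cr^{-2}\le CN$. For $\theta\in S$, let $\theta_N$ be the nearest point of $S_N$, ties being broken in a fixed order. Thus $|\theta-\theta_N|<r/4$. The field which governs the remainder is
$$V_n(\eta)=n^{-1/2}\sum_{j=1}^n\big(k_r(\eta-X_j)-E[k_r(\eta-X)]\big).$$
In polar coordinates, $\int_{a<|x|\le b}k(x)k(x)'dx=2\pi\log(b/a)I_3$. Hence, for small $b$,
$$E[k(Y)k(Y)'I_{a<|Y|\le b}]=\big(2\pi f(\theta)I_3+O(\omega(b))\big)\log(b/a).\tag{2.6}$$
Since $E|k(Y)|\le C$ and $2\log(1/r)\sim\log N$, this gives
$$\operatorname{Cov}(k_r(Y))=(\pi f(\theta)I_3+o(1))\log N.\tag{2.7}$$

**LEMMA 2.2.** *Almost surely, for all large $n$ and all $u\in K$, we have $|Q_n(u)-Q(u)|\le r/4$ and $|F_n(Q_n(u))-u|\le1/n$.*

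PROOF. By (LIL), eventually $\sup|F_n-F|\le3(N^{-1}\log\log N)^{1/2}<\lambda_0r/8$. Let $w$ be a unit vector and $y=Q(u)+rw/4$. For large $n$, (2.4) and (2.5) give $\langle F(y)-u,w\rangle\ge\lambda_0r/8$. Thus $\langle F_n(y)-u,w\rangle>0$. Now $F_n(y)-u$ is a subgradient at $y$ of the convex function minimized by $Q_n(u)$. So no point $y+sw$ with $s>0$ is a minimizer, which proves the first bound.

The subgradient condition at the minimizer gives $n|F_n(Q_n(u))-u|\le\#\{j\le n:X_j=Q_n(u)\}$. The observations falling near $S$ are a.s. distinct, and the second bound follows. □

**LEMMA 2.3.** *Let $\gamma_n=\log\log n$ if $K$ is a single point, and $\gamma_n=\log n/\log\log n$ otherwise. Almost surely, uniformly in $\eta\in S_N$ and $|t|\le r/2$,*
$$G_n(\eta+t)-G_n(\eta)=L(V_n(\eta))t+O(n^{-1/2}\gamma_n).\tag{2.8}$$
*Moreover, almost surely, uniformly in $u\in K$ and $\eta\in S_N$ with $|Q(u)-\eta|<r/4$,*
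$$nR_n^*(u)=-L(V_n(\eta))T_n(u)+O(\gamma_n),\tag{2.9}$$
$$n(R_n^*(u)-R_n(u))=B_r(Q(u))[T_n(u)]+O(\log\log n).\tag{2.10}$$

PROOF. Let $\phi$ range over five functions: $\psi_r$, and the real and imaginary parts of $r^2h(x)^l|x|^{-2}I_{|x|>r}$ for $l=1,3$. By Lemma 2.1, $n^{1/2}$ times the error in (2.8) is at most
$$CnE[\psi_r(\eta-X)]+C\sum_\phi\Big|\sum_{j\le n}\big(\phi(\eta-X_j)-E[\phi(\eta-X)]\big)\Big|.$$
By (2.1), the first term and $NE[\phi^2(\eta-X)]$ are at most $CNr^2\le C\log\log N$. Also $|\phi|\le1$. Apply the second bound in (B) with $M=N$ and $x=C_1\gamma_N$, where $C_1$ is large. For each $\eta$ it gives a probability at most $(\log N)^{-2}$ in the first case, and at most $N^{-2}$ in the second. These bounds are summable over $\eta\in S_N$ and over the powers of two $N$. This proves (2.8).

By Lemma 2.2,
$$nR_n^*(u)=-n^{1/2}\big(G_n(Q_n(u))-G_n(Q(u))\big)+O(1),$$
and both $Q_n(u)$ and $Q(u)$ lie within $r/2$ of $\eta$. Two applications of (2.8) give (2.9). Finally, (2.10) is (2.4) with $t=Q_n(u)-Q(u)$. □

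**LEMMA 2.4.** *For $a,\epsilon>0$ there are $c,C>0$ such that, for all large $N$ and all $\eta\in S$,*
$$\Pr\Big\{\max_{N/2<n\le N}\frac{|V_n(\eta)|}{\log n}\ge a(\pi f(\eta))^{1/2}+\epsilon\Big\}\le CN^{-a^2/2-c}.\tag{2.11}$$
*Consequently, if $\#S_N\le Cr^{-d}$, as is always the case for $d=2$, then almost surely*
$$|V_n(\eta)|\le\big((\pi df(\eta))^{1/2}+o(1)\big)\log n,\qquad\text{uniformly in }\eta\in S_N.\tag{2.12}$$

PROOF. Fix a small $\delta>0$. Cut $(N/2,N]$ into a bounded number of intervals $(n',n'']$ with $n''\le(1+\delta)n'$. Take finitely many unit vectors $w$ such that $|z|\le(1+\delta)\max_w\langle w,z\rangle$ for all $z\in\mathbb R^3$. Put $y=a(\pi f(\eta))^{1/2}+\epsilon/2$.

Since $f$ is bounded on $S$, for small $\delta$ and large $N$ the event in (2.11) implies that, for one of these intervals and vectors,
$$\max_{n'<n\le n''}n^{1/2}\langle w,V_n(\eta)\rangle\ge x:=y(n'')^{1/2}\log N.$$
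By (2.7), we may use (B) with $v=n''(\pi f(\eta)+\delta)\log N$ and $b=C/r$. Since $bx=o(N\log N)$, the probability is at most $N^{-y^2/(2\pi f(\eta)+3\delta)}$. We have $y^2\ge a^2\pi f(\eta)+\epsilon^2/4$. So, for small $\delta$, the quotient $y^2/(2\pi f(\eta)+3\delta)$ exceeds $a^2/2$ by a constant independent of $\eta$. This proves (2.11). For (2.12), take $a^2=d$ and use the Borel-Cantelli lemma. □

**LEMMA 2.5.** *Almost surely, $\sup_{u\in K}|T_n(u)+A(Q(u))^{-1}G_n(Q(u))|\to0$. Hence $T_n$ converges weakly to $T$ in $l_\infty(K)$, and $\{(2\log\log n)^{-1/2}T_n\}$ is a.s. relatively compact. Its limit set $\mathcal K$ is a nonrandom convex symmetric set of continuous functions, with $\max_{\tau\in\mathcal K}|\tau(u)|=\sigma(u)$.*

PROOF. We have $A(Q(u))T_n(u)+G_n(Q(u))=n^{1/2}R_n(u)$. Lemmas 2.2–2.4 and (2.5) give $n\|R_n\|_K=O(\log n\log\log n)$ a.s. The other assertions follow from the limit theorems for $G_n$. The functions in (LIL) are continuous on $S$ by dominated convergence. □

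PROOF OF PART (A) OF THEOREM 1.1. Let $\xi_N(X)$ be the vector
$$\big((\log N)^{-1/2}k_r(\theta-X),\ -A(\theta)^{-1}h(\theta-X)\big)\in\mathbb R^3\times\mathbb R^2$$
minus its mean. By (2.7) and $E|k(Y)|\le C$,
$$\operatorname{Cov}(\xi_N(X))\to\Gamma:=\operatorname{diag}(\pi f(\theta)I_3,\Sigma),\qquad\sup|\xi_N|=o\big((N/\log\log N)^{1/2}\big).\tag{2.13}$$
We claim that $\zeta_n=(2n\log\log n)^{-1/2}\sum_{j\le n}\xi_N(X_j)$ is a.s. bounded, with limit set $\{\Gamma^{1/2}y:|y|\le1\}$.

Fix $w\in\mathbb R^5$ and $\epsilon>0$, and cut $(N/2,N]$ as in Lemma 2.4. Use (B) with $v=n''(|\Gamma^{1/2}w|^2+\delta)$ and $x=(|\Gamma^{1/2}w|+\epsilon/2)(2n''\log\log N)^{1/2}$. Here $bx=o(N)$ by (2.13). For small $\delta$ we obtain
$$\Pr\Big\{\max_{N/2<n\le N}\langle w,\zeta_n\rangle\ge|\Gamma^{1/2}w|+\epsilon\Big\}\le C(\log N)^{-1-c}.$$
This is summable over powers of two. Letting $w$ run through $\mathbb Q^5$, we see that $\{\zeta_n\}$ is bounded and has all its limit points in the stated ellipsoid.

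Conversely, let $|y|<1$. Choose $p>1$ with $p|y|^2<1$, and put $n_l=2^{\lceil l^p\rceil}$. Let $\zeta_l'$ be the part of $\zeta_{n_l}$ coming from the indices $n_{l-1}<j\le n_l$. Since $n_{l-1}/n_l\to0$, (B) and (2.13) give $\Pr\{|\zeta_{n_l}-\zeta_l'|>\epsilon\}\le l^{-2}$ for large $l$. By (2.13) and a second order expansion of the exponential, (GE) applies to $\zeta_l'$ with $s_l=2\log\log n_l$. Hence
$$\Pr\{|\zeta_l'-\Gamma^{1/2}y|<\epsilon\}\ge l^{-p|y|^2-o(1)}.$$
These events are independent, so infinitely many of them occur. This proves the claim.

Write $\zeta_n=(\zeta_n^{(1)},\zeta_n^{(2)})\in\mathbb R^3\times\mathbb R^2$. By (2.9) and Lemma 2.5, the sequence in (a) equals $-L(\zeta_n^{(1)})\zeta_n^{(2)}+o(1)$ a.s. Its limit set is therefore
$$\{-(\pi f(\theta))^{1/2}L(z)\Sigma^{1/2}y:\ |z|^2+|y|^2\le1\},$$
which is the stated set by (2.2). The largest modulus in this set is $3^{1/2}\kappa\sigma/2$, because the maximum of $|x||y|$ is $1/2$. □

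PROOF OF PARTS (B) AND (C) OF THEOREM 1.1. By (2.13), Lindeberg's theorem and Lemma 2.5, $((\log n)^{-1/2}V_n(\theta),T_n(u))$ converges in distribution to $((\pi f(\theta))^{1/2}g',T)$. Here $g'$ is standard normal in $\mathbb R^3$ and independent of $T$. By (2.9),
$$\big(n(\log n)^{-1/2}R_n^*(u),\ T_n(u)\big)\overset d\to(Z,T),\qquad Z=-(\pi f(\theta))^{1/2}L(g')T.$$
Conditioning on $T$ and using (2.2), we get (b).

If (1.3) holds, then (2.10) gives $n(\log n)^{-1/2}|R_n^*(u)-R_n(u)|=o(1+|T_n(u)|^2)$ a.s. So (a) and (b) pass to $R_n$.

Suppose that (1.3) fails. Then $f$ is not a.e. zero near $\theta$. Hence $h(\theta-X)$ is not carried by a line, and $\Sigma$ is nonsingular. Each $\beta_l$ changes by $O(1)$ when the radius changes by a factor of at most two. So there is a sequence of powers of two $n=N$ along which
$$(\log n)^{-1/2}\|B_r\|\to b\in(0,\infty],\qquad B_r/\|B_r\|\to B\ne0.$$
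We have $B[T]\ne0$ a.s. If $b=\infty$, (2.10) shows that $n(\log n)^{-1/2}R_n(u)$ is not tight. If $b<\infty$, it converges in distribution along this sequence to $Z-bB[T]$. Since $E[Z\mid T]=0$, this limit has a strictly larger second moment than $Z$. In both cases (b) fails for $R_n$. □

## 3. Proof of Theorem 1.2

The main step is to show that the bound (2.12) is attained, in every direction and near every point.

**LEMMA 3.1.** *Let $\nu$ be a finite measure on $S$ which gives mass at most $C\rho^s$ to every disc of radius $\rho$. Let $z\in\mathbb R^3$, $|z|^2<s$, and $\epsilon>0$. There is $\delta>0$ with the following property. For each large $N$, let $\mathcal D_N$ be a nonrandom family of at most $N^2$ Borel subsets of $S$, each of $\nu$-measure at least $N^{-\delta}$. Then almost surely, for all large $n$, every $D\in\mathcal D_N$ contains a point $\theta$ such that*
$$\big|(\log n)^{-1}V_n(\theta_N)-(\pi f(\theta_N))^{1/2}z\big|\le\epsilon.\tag{3.1}$$

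PROOF. *Step 1: decomposition into scales.* Choose $a$ with $|z|^2<a<s$, and an integer $p$ with $p(s-a)\ge2a+1$. Let $m>p$ be an integer, to be fixed shortly, and put $\rho_l=r^{l/m}$. Write
$$V_n(\eta)=W_0(\eta)+\sum_{l=p+1}^mW_l(\eta).$$
Here $W_l$ is defined like $V_n$, with $k$ restricted to $\rho_l<|x|\le\rho_{l-1}$, and $W_0$ is defined with $k$ restricted to $|x|>\rho_p$.

By (2.1), $E|k_{\rho_p}(Y)|^2\le C(p/m)\log n$ for large $n$. So (B) gives, for large $n$,
$$\Pr\{|W_0(\eta)|>(\epsilon/3)\log n\}\le6n^{-c\epsilon^2m/p},$$
with $c$ independent of $m$. Fix $m$ so large that this bound is $O(n^{-3})$ and that $(p/m)(\pi f)^{1/2}|z|\le\epsilon/3$ on $S$. Then a.s., for large $n$, $|W_0|\le(\epsilon/3)\log n$ on $S_N$. Define the events
$$\Omega_l(\eta)=\Big\{\Big|\frac{W_l(\eta)}{\log n}-\frac{(\pi f(\eta))^{1/2}z}{m}\Big|<\frac{\epsilon}{3m}\Big\},\qquad\Omega(\eta)=\bigcap_{l=p+1}^m\Omega_l(\eta).$$
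For large $n$, $\Omega(\theta_N)$ implies (3.1). Put $\delta=1/(8m)$. By the Borel-Cantelli lemma, it is enough to prove that, uniformly over $D$ with $\nu(D)\ge N^{-\delta}$,
$$\Pr\{\Omega(\theta_N)\text{ occurs for no }\theta\in D\}\le en^{1/2}\exp(-N^{1/(5m)})\tag{3.2}$$
for large $n$.

*Step 2: Poissonization.* In the sums defining the $W_l$, replace the number $n$ of observations by an independent Poisson variable $\Pi$ of mean $n$, leaving the total centering and the normalization unchanged. Let $\Pr'$ and $E'$ refer to this model. Since $\Pr\{\Pi=n\}\ge(en^{1/2})^{-1}$, it suffices to prove (3.2) for $\Pr'$ without the factor $en^{1/2}$. The observations now form a Poisson process, so events determined by disjoint regions are independent.

We have $n^{-1/2}\sup|k_r|\to0$. The exponential formula for Poisson processes and (2.6) therefore give, for each $w\in\mathbb R^3$ and uniformly in $\eta\in S$,
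$$\log E'[\exp\langle w,W_l(\eta)\rangle]=\Big(\frac{\pi f(\eta)|w|^2}{2m}+o(1)\Big)\log n.$$
Apply (GE), with $s_n=\log n$ and $y=m^{-1/2}z$, along any sequence of points $\eta$ for which $f(\eta)$ converges. As $f$ is bounded on $S$, this yields $\Pr'(\Omega_l(\eta))\ge n^{-|z|^2/(2m)-o(1)}$ uniformly in $\eta$. Thus, for large $n$,
$${\Pr}'(\Omega_l(\eta))\ge r^{a/m},\qquad\eta\in S,\quad p<l\le m.\tag{3.3}$$
For fixed $\eta$, these $m-p$ events are independent.

*Step 3: two points.* Let $\Delta=|\eta-\eta'|\le2\rho_p$. We show that
$$\frac{\Pr'(\Omega(\eta)\cap\Omega(\eta'))}{\Pr'(\Omega(\eta))\Pr'(\Omega(\eta'))}\le Cr^{-2a/m}(\Delta+r)^{-a}.\tag{3.4}$$
Discard from the intersection the events $\Omega_l(\eta')$ with $\rho_{l-1}\ge\Delta/2$. Their indices are $p+1,\dots,p+\ell$ for some $\ell\ge1$. The remaining events at $\eta'$ depend only on the open disc of radius $\Delta/2$ around $\eta'$. The points of this disc are at distances between $\Delta/2$ and $3\Delta/2$ from $\eta$. Since $\rho_{l-1}/\rho_l>3$ for large $n$, the disc meets at most two of the annuli around $\eta$. Discard the corresponding events at $\eta$ as well.

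All the events left are independent. By (3.3), the ratio in (3.4) is then at most $r^{-(\ell+2)a/m}=r^{-2a/m}\rho_\ell^{-a}$. Finally, $\rho_\ell\ge\rho_{p+\ell-1}\ge\max(\Delta/2,r)$, which gives (3.4).

*Step 4: the second moment.* Let $\nu_D$ be the image of the restriction of $\nu$ to $D$ under the map $\theta\mapsto\theta_N$. It gives mass at most $C(\rho+r)^s$ to each disc of radius $\rho$. Summing over dyadic annuli, we get
$$\int_{|\eta'-\eta|\le2\rho_p}(|\eta'-\eta|+r)^{-a}\,d\nu_D(\eta')\le C\rho_p^{\,s-a}.\tag{3.5}$$
Partition the plane into half-open squares of side $\rho_p$, and sort them into nine classes by their integer coordinates modulo three. One class $\mathcal P$ has total $\nu_D$-mass at least $N^{-\delta}/9$. Remove its squares of mass zero. For $P\in\mathcal P$, put
$$Z_P=\int_P\frac{I_{\Omega(\eta)}}{\Pr'(\Omega(\eta))}\,d\nu_D(\eta).$$
Points in different squares of $\mathcal P$ are more than $2\rho_p$ apart, so the $Z_P$ are independent. We have $\sum_PE'[Z_P]\ge N^{-\delta}/9$. By (3.4), (3.5) and the choice of $p$,
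$$\sum_PE'[Z_P^2]\le Cr^{-2a/m}\rho_p^{\,s-a}\le Cr^{1/m}.$$
Two applications of the Cauchy-Schwarz inequality now give
$${\Pr}'\{Z_P=0\text{ for all }P\}\le\exp\Big(-\sum_P\frac{(E'[Z_P])^2}{E'[Z_P^2]}\Big)\le\exp\Big(-\frac{(\sum_PE'[Z_P])^2}{\sum_PE'[Z_P^2]}\Big)\le\exp(-cN^{-2\delta}r^{-1/m}).$$
Since $N^{-2\delta}r^{-1/m}=N^{1/(4m)-o(1)}$, (3.2) follows. □

The other factor in (2.9) varies little over the distances needed to find such points.

**LEMMA 3.2.** *For each $\delta>0$, almost surely,*
$$\sup\{|T_n(u)-T_n(u')|:\ u,u'\in K,\ |Q(u)-Q(u')|\le n^{-\delta}\}=o(m_n).$$

PROOF. We may assume that $\delta<1/4$. The elementary bound $|h(x+t)-h(x)|\le2\min(1,|t|/|x|)$ (Arcones (1998), Lemma 2.1) and (2.1) give $E|h(\eta-X)-h(\eta'-X)|^2\le C|\eta-\eta'|$ on $S$. For $|\eta-\eta'|\le2n^{-\delta}$, (B) then yields
$$\Pr\{|G_n(\eta)-G_n(\eta')|>n^{-\delta/4}\}\le4\exp(-cn^{\delta/2}).$$
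This is summable over such pairs in $S_N$ and over $n$. By (2.8) and (2.12), $\sup_{\theta\in S}|G_n(\theta)-G_n(\theta_N)|\to0$ a.s. Hence the oscillation of $G_n$ on $S$ over distances at most $n^{-\delta}$ tends to zero a.s. Now use Lemma 2.5, which also gives $\sup_S|G_n|=O(m_n)$, and the uniform continuity of $A^{-1}$ on $S$. □

PROOF OF THEOREM 1.2. Since $Q$ is bi-Lipschitz, $S$ is $d$-regular. Let $\nu$ be the corresponding measure. The open discs of radius $r/8$ around the points of $S_N$ are disjoint, so $\#S_N\le Cr^{-d}$. By (2.9), (2.12), (2.2) and the continuity of $f$ on $S$, the vector $nR_n^*(u)/\log n$ is within $o(m_n)$ of
$$\{d^{1/2}\kappa(u)J(x)\cdot T_n(u):|x|\le1\}=\{-(\pi f(Q(u)))^{1/2}L(z)T_n(u):|z|^2\le d\},\tag{3.6}$$
a.s. and uniformly in $u$. This is one half of (a).

For the other half, fix $\epsilon>0$ and a finite $\epsilon$-net of the ball $\{|z|^2\le d\}$ consisting of interior points. Let $\delta\in(0,1)$ be small enough for Lemma 3.1, with $s=d$, to apply to each $z$ in the net. Let $\mathcal D_N$ consist of the intersections of $S$ with the discs of radius $N^{-\delta/3}$ centered in $S_N$. For large $N$, each has measure at least $cN^{-d\delta/3}\ge N^{-\delta}$.

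Thus a.s., for all large $n$, every $u\in K$ and every $z$ in the net, there is $\eta\in S_N$ with
$$|\eta-Q(u)|\le n^{-\delta/4},\qquad\big|(\log n)^{-1}V_n(\eta)-(\pi f(\eta))^{1/2}z\big|\le\epsilon.$$
Put $u'=F(\eta)\in K$. Then $|u'-u|\le Cn^{-\delta/4}$. By (2.9) at $u'$ and Lemma 3.2,
$$\Big|\frac{nR_n^*(u')}{\log n}+(\pi f(Q(u)))^{1/2}L(z)T_n(u)\Big|\le(C\epsilon+o(1))m_n,$$
uniformly in $u$. In view of (3.6), letting $\epsilon\to0$ along a sequence proves the assertion on the Hausdorff distance. Comparing the largest moduli of the second coordinates of the two sets gives (1.4).

Part (b) follows from (1.4) and Lemma 2.5. Indeed, the image of the compact convex symmetric set $\mathcal K$ under $\tau\mapsto\|\kappa\tau\|_K$ is $[0,\|\kappa\sigma\|_K]$.

For (c), we combine (2.5) and (2.10) to get
$$n(\log n)^{-1}\|R_n-R_n^*\|_K=o(1+\|T_n\|_K^2)\quad\text{a.s.},$$
and this tends to zero in probability. Under (1.5), the integral in (2.5) is $o((\log n)(\log\log n)^{-1/2})$. Since $\|T_n\|_K=O((\log\log n)^{1/2})$ a.s., we then have
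$$n(\log n)^{-1}\|R_n-R_n^*\|_K=o(m_n)\quad\text{a.s.}\tag{3.7}$$
So (a) and (b) pass to $R_n$. □

## 4. Proof of Theorem 1.3

Write $\Theta_n(u)$ for the quotient in (1.6). The functions $\kappa$ and $\sigma$ are continuous and positive on $K$. For $\sigma$, note that the covariance matrix of $h(Q(u)-X)$ has trace $1-|u|^2$.

**LEMMA 4.1.** *Assume the conditions of Theorem 1.3. Let $K'\subset K$ be the support of a nonzero finite measure $\mu$ which gives mass at most $C\rho^s$ to every disc of radius $\rho$. If $0<\lambda<s^{1/2}$, then almost surely $\{u\in K':\Theta(u)\ge\lambda\}$ is residual in $K'$, and hence nonempty.*

PROOF. Take $\lambda<a'<a<s^{1/2}$ and $u_0\in K'$. By Lemma 2.5 and (2.2), there are $\tau\in\mathcal K$ and $z\in\mathbb R^3$ with $|z|=a$ and $|L(z)\tau(u_0)|=(3/8)^{1/2}a\sigma(u_0)$. Let $U$ be an open disc around $u_0$, so small that
$$|L(z)\tau(u)|\ge(3/8)^{1/2}a'\sigma(u)$$
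at all points of $K$ in the concentric disc of twice the radius.

Apply Lemma 3.1 to the image of $\mu$ under $Q$ and to the single set $D=Q(K'\cap U)$, which has positive measure. Almost surely, for every large $n$, there is $u_n\in K'\cap U$ such that $\theta=Q(u_n)$ satisfies (3.1). Call the corresponding net point $\eta_n$. In particular, this holds along a random subsequence on which $(2\log\log n)^{-1/2}T_n\to\tau$ uniformly.

If $\epsilon$ is small and $n$ is large in this subsequence, (2.9) shows that $\Theta_n>\lambda$ on $\{u\in K':|Q(u)-\eta_n|<r/4\}$. This set is a neighborhood of $u_n$ in $K'$. Let $u_0$ run through a countable dense subset of $K'$, and let the radius of $U$ run through small rationals. We find that a.s., for every $j$, the set $\bigcup_{n\ge j}\{\Theta_n>\lambda\}$ contains a dense open subset of $K'$. Baire's theorem completes the proof. □

We also need fractal percolation. Fix $0<\gamma<2$ and a closed square. Divide it into four equal closed squares, keep each independently with probability $2^{-\gamma}$, and repeat inside those kept. Let $\Upsilon$ be the limiting compact set. It has the following two properties (Hawkes (1981); see Mörters and Peres (2010), Chapter 9):

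(i) For each $s<2-\gamma$, $\dim_H\Upsilon>s$ with positive probability.

(ii) Any fixed set of Hausdorff dimension less than $\gamma$ is a.s. disjoint from $\Upsilon$.

Property (ii) holds for arbitrary sets, because a set of diameter $\rho$ meets $\Upsilon$ with probability at most $C\rho^\gamma$.

PROOF OF THEOREM 1.3. By Lemma 2.5, a.s., $\limsup(2\log\log n)^{-1/2}|T_n(u)|\le\sigma(u)$ for all $u\in K$ at once. So (2.9) and (2.2) give, with $\theta=Q(u)$,
$$\Theta(u)\le\limsup_{n\to\infty}\frac{|V_n(\theta_N)|}{(\pi f(\theta_N))^{1/2}\log n},\qquad u\in K.\tag{4.1}$$
By (2.12), $\Theta\le2^{1/2}$.

Let $0<a<\lambda\le2^{1/2}$ and $\epsilon=\frac12(\lambda-a)\min_S(\pi f)^{1/2}$. Let $H_N$ be the set of $\eta\in S_N$ for which the event in (2.11) occurs. By (4.1), if $\Theta(u)\ge\lambda$, then $Q(u)$ is within $r_N/4$ of $H_N$ for infinitely many $N$. Summing over powers of two,
$$E\Big[\sum_Nr_N^{2-a^2}\,\#H_N\Big]\le C\sum_Nr_N^{-a^2}N^{-a^2/2-c}<\infty.$$
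Hence $Q(\{\Theta\ge\lambda\})$ has dimension at most $2-a^2$ a.s. Since $Q$ is bi-Lipschitz, letting $a\uparrow\lambda$ gives $\dim_H\{\Theta\ge\lambda\}\le2-\lambda^2$.

For the lower bound, let $0<\lambda<2^{1/2}$ and $0<\gamma<2-\lambda^2$, and choose $s$ with $\lambda^2<s<2-\gamma$. Construct $\Upsilon$, independently of the sample, in a square contained in $K$. Every realization with $\dim_H\Upsilon>s$ carries a measure as in Lemma 4.1, by Frostman's lemma. So every such realization meets $\{\Theta\ge\lambda\}$ for almost all samples.

The event that the two sets meet is measurable for the completed product measure. Indeed, the sample is eventually not collinear, and $Q_n(u)$ is then unique and continuous in $u$ and the observations. Thus $\Theta$ is jointly Borel off a null set, and the event is the projection of a Borel set.

By (i) and Fubini's theorem, for almost every sample, $\{\Theta\ge\lambda\}$ meets $\Upsilon$ with positive probability. By (ii), its dimension is at least $\gamma$. Let $\gamma\uparrow2-\lambda^2$. This proves the dimension formula a.s. for all rational $\lambda\in(0,2^{1/2})$, and monotonicity extends it to all $\lambda$ in $[0,2^{1/2}]$.

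Next, apply Lemma 4.1 to Lebesgue measure on each rational square contained in $K$, with $s=2$ and $\lambda\uparrow2^{1/2}$. It follows that $\Theta=2^{1/2}$ on a residual subset of the interior of $K$. Finally, under (1.5), relation (3.7), whose proof did not use the regularity of $K$, shows that $\Theta$ is unchanged when $R_n^*$ is replaced by $R_n$. □
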